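# The Sharp Price of Environmental Heterogeneity in Federated TD Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents that evaluate a common policy in environments whose transition probabilities agree up to a relative error $\epsilon$, as in the model of Wang et al. (2024). Their guarantees treat the temporal difference (TD) fixed point as the solution of a generic linear system, and deteriorate with its condition number. We ask: *Is the TD fixed point as sensitive as the linear system that defines it?* It is not. Let $H=1/(1-\gamma)$ be the horizon, $\tau$ the mixing time, and $\omega$ the smallest eigenvalue of the feature covariance. For rewards bounded by one and small $\epsilon$, we prove that the worst-case distance between two agents' approximate value functions is, up to absolute constants,
$$\epsilon\,H\sqrt{\tau}\,\Big(\min\{\tau,\sqrt H\}\log\frac e\omega+\log H\Big).$$
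The number of states and the feature dimension do not appear, and the conditioning enters only through a logarithm. If only the number of states $n$ is constrained, the worst case is $\epsilon Hn\min\{n,\sqrt H\}$, whatever the features. The algorithm FedTD(0) reaches this accuracy with a linear speedup in the number of agents, and in the worst case no shared model does better.

## 1 Introduction

In federated reinforcement learning, several agents pool their experience through a server. When their environments differ, pooling lowers variance but introduces bias, because each agent has its own solution. Wang et al. (2024) studied this trade-off for TD learning with linear function approximation. They bounded the distance between the agents' TD fixed points and compared them with the fixed point of a *virtual* Markov decision process (MDP) with averaged dynamics. Their convergence guarantee for FedTD(0) has a linear speedup and an error floor caused by heterogeneity.

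**Motivation and Scope.** This floor decides whether a shared model is useful. The fixed-point bound of Wang et al. is proportional to $\epsilon$ times the number of states times the condition number of the TD matrix, and it requires this product to be small. Function approximation is used precisely when states are numerous, and the condition number can be of order $H/\omega$.

Their heterogeneity model, however, carries more information than their bound uses. It limits the *relative* change of each transition probability, so rare transitions stay rare. Moreover, each environment weights the states by its own stationary distribution. This leads to our question: *How much heterogeneity of this kind can a TD fixed point tolerate?* We answer it with matching upper and lower bounds.

### 1.1 Our Contributions

1. **Stationary distributions.** Lemma 1 shows that the stationary probability of any set $E$ changes by a relative amount $O(\epsilon\sqrt\tau\log(e/\pi(E)))$, for any number of states. This order is attained.

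2. **TD fixed points.** Theorem 1 proves the two upper bounds in the abstract. They also cover the virtual MDP and the averaged TD system.

3. **The error floor of FedTD(0).** Theorem 2 gives a finite-time guarantee under Markovian sampling whose floor is the square of our perturbation bound. For the mean-path algorithm, the same floor holds with any number of local steps.

4. **Matching lower bounds.** Theorem 3 shows that every factor is needed, including both logarithms. It uses two agents with the same true value function and at most two features.

5. **The role of the heterogeneity model.** Under total-variation heterogeneity, a discrepancy of order $\omega/H$ can already move the fixed point by order $H$ (Proposition 2). The logarithmic dependence on $\omega$ therefore relies on the relative model.

### 1.2 Related Work

1. **Heterogeneous Federated RL.** The closest result is Theorem 1 of Wang et al. (2024). Zhang et al. (2024) prove a counterpart for SARSA under total-variation heterogeneity, involving the inverse of a strong-monotonicity constant. Mangold et al. (2024) and Zhu et al. (2025) remove the bias of local steps and converge to the root of the averaged system. Our results bound the distance from that root to each agent's own solution. Labbi et al. (2026) obtain personalized solutions. Their low-heterogeneity regime asks that the TD matrices lie within $\omega/(4H)$ of their mean in operator norm.

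2. **Perturbation of Markov Chains.** O'Cinneide (1993) bounds the relative change of stationary probabilities by $O(n\epsilon)$, and Thiede et al. (2015) give entrywise bounds in terms of hitting probabilities. Mitrophanov (2005) gives a total-variation bound of order $\epsilon\tau$. Square-root scalings appear for graphical models in Lin et al. (2023), and in the path-space sensitivity bounds of Dupuis et al. (2016). We also work with likelihood ratios of paths, but we need high moments of the stationary density ratio.

3. **The Geometry of TD Learning.** The identity relating the TD matrix to a Dirichlet form is due to Ollivier (2018) and Liu and Olshevsky (2021). Measuring a nonsymmetric perturbation against the symmetric part is the notion of spectral approximation of Cohen et al. (2017). Bounding an antisymmetric form by a cycle decomposition is a classical device (Varadhan, 1995; Mathieu, 2006), as is obtaining $L^p$ contraction by interpolation (see Rudolf, 2012). The statistical part of Theorem 2 uses the standard conditioning argument of Bhandari et al. (2018), Srikant and Ying (2019), and Wang et al. (2024).

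## 2 Model and Problem Formulation

There are $N$ agents, a common state space $\mathcal S$ of size $n$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. In environment $i$, the policy induces a transition matrix $P^{(i)}$ and a reward vector $R^{(i)}$ with $|R^{(i)}(s)|\le R_{\max}$. Each $P^{(i)}$ is irreducible and aperiodic, with stationary distribution $\pi^{(i)}$. We set $D^{(i)}=\operatorname{diag}(\pi^{(i)})$ and $\|f\|_{D}^2=f^\top Df$.

**TD learning with linear function approximation.** The feature matrix $\Phi\in\mathbb R^{n\times d}$ has full column rank, and its rows satisfy $\|\phi(s)\|\le1$. Let $V_\theta=\Phi\theta$, and let $\mathcal V$ be the column span of $\Phi$. The TD(0) fixed point of agent $i$ (Tsitsiklis and Van Roy, 1997) is $\theta_i^*=\bar A_i^{-1}\bar b_i$, where
$$\bar A_i=\Phi^\top D^{(i)}(I-\gamma P^{(i)})\Phi,\qquad \bar b_i=\Phi^\top D^{(i)}R^{(i)}.$$

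Fix an integer $\tau\ge1$ and a number $\omega\in(0,1]$ such that, for all $i$,
$$\max_s d_{TV}\big((P^{(i)})^\tau(s,\cdot),\pi^{(i)}\big)\le\tfrac14,\qquad \Phi^\top D^{(i)}\Phi\succeq\omega I .$$
The first condition implies (Levin and Peres, 2017, Section 4.5)
$$\max_s d_{TV}\big((P^{(i)})^k(s,\cdot),\pi^{(i)}\big)\le2^{-\lfloor k/\tau\rfloor}.\tag{1}$$

Two shared parameters will be of interest. The first, $\theta^*$, is the TD(0) fixed point of the virtual MDP, whose kernel and reward are $\frac1N\sum_iP^{(i)}$ and $\frac1N\sum_iR^{(i)}$. The second, $\hat\theta$, solves $\hat A\hat\theta=\hat b$, where $\hat A=\frac1N\sum_i\bar A_i$ and $\hat b=\frac1N\sum_i\bar b_i$.

**Objective.** We seek the worst-case size of $\|V_\theta-V_{\theta_i^*}\|_{D^{(i)}}$ when $\theta$ is another agent's fixed point, one of these shared parameters, or the output of FedTD(0).

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

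## 3 Heterogeneous Environments and TD Fixed Points

The first assumption is that of Wang et al. (2024). The second weakens theirs, which uses the Euclidean norm.

**Assumption 1 (Kernel Heterogeneity).** For all $i,j,s,s'$, we have $|P^{(i)}(s,s')-P^{(j)}(s,s')|\le\epsilon P^{(i)}(s,s')$.

**Assumption 2 (Reward Heterogeneity).** For all $i,j$, we have $\|R^{(i)}-R^{(j)}\|_\infty\le\epsilon_1$.

Define
$$\Lambda_{\rm mix}=\sqrt\tau\Big(\min\{\tau,\sqrt H\}\log\frac e\omega+\log H\Big),\qquad \Lambda_{\rm size}=n\min\{n,\sqrt H\},$$
$$\Lambda=\min\{\Lambda_{\rm mix},\Lambda_{\rm size}\},\qquad \Delta=H\,(R_{\max}\,\epsilon\Lambda+\epsilon_1).$$

In the next two results, $(P,R)$ is the Markov reward process of one agent. We compare it with any process $(P',R')$ such that, entrywise,
$$|P'-P|\le\epsilon P,\qquad |R'-R|\le\epsilon_1,\qquad |R'|\le R_{\max}.\tag{2}$$
Every other agent satisfies (2), and so does the virtual MDP. For $\epsilon<1$ the two kernels have the same support. Their stationary distributions are $\pi$ and $\pi'$. No mixing bound is assumed for $P'$.

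**Lemma 1 (Perturbation bound on stationary distributions).** *If $p\ge2$ is an integer and $p\epsilon\sqrt\tau\le1/8$, then*
$$\big\|\pi'/\pi-1\big\|_{L^p(\pi)}\le8p\,\epsilon\sqrt\tau .$$

For a nonempty set $E$, take $p=2+\lfloor\log(1/\pi(E))\rfloor$. When the lemma applies, Hölder's inequality gives $|\pi'(E)/\pi(E)-1|\le8e\,p\,\epsilon\sqrt\tau$. Rare sets are thus only logarithmically more sensitive than typical ones.

To pass to TD learning, let $s\sim\pi$ and $s'\sim P(s,\cdot)$, and define
$$a(f,g)=\mathbb E\big[f(s)(g(s)-\gamma g(s'))\big],\qquad b(f)=\mathbb E[f(s)R(s)],\qquad \|f\|_a^2=a(f,f).$$
The form $a$ is positive definite but need not be symmetric. The TD solution is the unique $v\in\mathcal V$ with $a(f,v)=b(f)$ for all $f\in\mathcal V$. Define $a'$ and $b'$ in the same way from $(P',R')$.

**Proposition 1 (The TD systems are spectrally close).** *If $\epsilon\Lambda\le c$, then for all $f,g\in\mathcal V$:*

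1. $|a'(f,g)-a(f,g)|\le C\epsilon\Lambda\,\|f\|_a\|g\|_a$.
2. $|\pi'(f^2)-\pi(f^2)|\le C\epsilon\Lambda\,\pi(f^2)$.
3. $|b'(f)-a'(f,v)|\le CH^{-1/2}\Delta\,\|f\|_a$.

**Theorem 1 (Perturbation bound on TD(0) fixed points).** *Suppose Assumptions 1 and 2 hold and $\epsilon\Lambda\le c$. For every agent $i$ and every $\theta\in\{\theta_1^*,\dots,\theta_N^*,\theta^*,\hat\theta\}$,*
$$\|V_\theta-V_{\theta_i^*}\|_{D^{(i)}}\le C\Delta .$$

**Discussion.** A TD solution has norm at most $HR_{\max}$, so $\Lambda$ plays the role of a condition number. It is always $O(\sqrt{\tau H}\log(e/\omega))$, whereas the condition number of $\bar A_i$ can be of order $H/\omega$. By part 2 of Proposition 1, the theorem also holds in the stationary norm of any other agent or of the virtual MDP.

The result applies within a single MDP as well. Two policies whose action probabilities agree up to a relative error $\epsilon$ satisfy both assumptions, with $\epsilon_1=\epsilon R_{\max}$. Theorem 1 therefore bounds how far a linear critic's target moves after a small softmax policy update.

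## 4 Federated TD Algorithm

We use FedTD(0) of Wang et al. (2024) with a unit global step-size. In round $t$, agent $i$ sets $\theta^{(i)}_{t,0}=\bar\theta_t$. It then uses the next $K$ transitions $(s,s')$ of its own trajectory to update
$$\theta^{(i)}_{t,k+1}=\theta^{(i)}_{t,k}+\alpha_l\,g^{(i)}_{t,k}(\theta^{(i)}_{t,k}),\qquad g^{(i)}_{t,k}(\theta)=\big(R^{(i)}(s)+\gamma V_\theta(s')-V_\theta(s)\big)\phi(s).$$
Trajectories start from arbitrary states and are independent across agents. The server obtains $\bar\theta_{t+1}$ by projecting $\frac1N\sum_i\theta^{(i)}_{t,K}$ onto a ball $\{\|\theta\|\le B\}$ containing $\hat\theta$ and $\bar\theta_0$. We always have $\|\hat\theta\|\le HR_{\max}/\sqrt\omega$ (Appendix C).

The *mean-path* algorithm replaces $g^{(i)}_{t,k}(\theta)$ by $\bar b_i-\bar A_i\theta$ and omits the projection.

## 5 Main Results and Analysis

Let $G=R_{\max}+2B$ and $\nu=\omega/H$.

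**Theorem 2 (Error floor of FedTD(0)).** *Under the hypotheses of Theorem 1, the following hold for every agent $i$.*

*(a) Let $T\ge3$, $\ell=\lceil\tau\lceil\log_2T\rceil/K\rceil$, and $\alpha=4\log T/(\nu T)$. Suppose $\alpha\ell\le1$, and take $\alpha_l=\alpha/K$. Then*
$$\mathbb E\|V_{\bar\theta_T}-V_{\theta_i^*}\|_{D^{(i)}}^2\le C\Big(\frac{\ell\,\tau G^2\log T}{\nu^2NKT}+\frac{\ell^2G^2\log^2T}{\nu^4T^2}+\Delta^2\Big).$$

*(b) Run the mean-path algorithm with $\alpha_l=1/8$ and any $K,T\ge1$. Let $\tilde\theta$ be the average of the local models $\theta^{(j)}_{t,k}$ over all $j$, $t<T$, and $k<K$. Then*
$$\|V_{\tilde\theta}-V_{\theta_i^*}\|_{D^{(i)}}^2\le\frac{32H\|\bar\theta_0-\theta_i^*\|^2}{KT}+C\Delta^2 .$$

**Discussion.** The first two terms in (a) have the usual linear-speedup form, and we have not optimized them. The new part is the floor $\Delta^2$. The floor of Wang et al. contains a term of order $n\epsilon BG/\nu$. Ours is quadratic in $\epsilon$, bounded independently of $n$, and polylogarithmic in $1/\omega$. The next result shows that it cannot be lowered.

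**Theorem 3 (Matching lower bounds).** *There are absolute constants $c>0$ and $\tau_0$ with the following property. Let $H\ge9$ and $0<\epsilon\le1$.*

*(a) For every integer $\tau\ge\tau_0$ and every $0<\omega\le10^{-3}$, there is a two-agent instance with these parameters, with $d\le2$ and $R^{(1)}=R^{(2)}\equiv R_{\max}$, such that*
$$\inf_\theta\max_{i\in\{1,2\}}\|V_\theta-V_{\theta_i^*}\|_{D^{(i)}}\ge c\,HR_{\max}\min\{1,\epsilon\Lambda_{\rm mix}\}.$$

*(b) For every $n\ge14$, there is a two-agent instance with at most $n$ states, $d=2$, and the same constant rewards, for which this inequality holds with $\Lambda_{\rm size}$ in place of $\Lambda_{\rm mix}$.*

**Discussion.** Theorems 1 and 3 identify $1/\Lambda_{\rm mix}$ as the tolerable heterogeneity for given $(\tau,\omega,H)$. Well below this level, all fixed points are close. At this level, they can differ by a constant fraction of their largest possible size. The same holds for $1/\Lambda_{\rm size}$ given $(n,H)$. The reward term $H\epsilon_1$ is also attained: take equal kernels, $\phi\equiv1$, and rewards that differ by the constant $\epsilon_1\le 2R_{\max}$.

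Finally, we show that closeness in total variation cannot replace Assumption 1.

**Proposition 2 (Additive heterogeneity).** *Let $\gamma\ge1/2$ and $0<\omega\le10^{-3}$. There is a two-agent instance with $n=2$, $d=1$, $\tau=1$, and equal rewards, whose transition rows are within $32\omega/H$ in total variation, and for which $\|V_{\theta_1^*}-V_{\theta_2^*}\|_{D^{(i)}}\ge HR_{\max}/4$ for both $i$.*

### 5.1 Technical Challenges and Overview of the Proofs

**Challenges.** A function in $\mathcal V$ may be concentrated on a set of probability about $\omega$. A total-variation bound on $\pi'-\pi$ then loses a factor $1/\omega$, while a uniform bound on $\pi'/\pi$ depends on $n$. In addition, the antisymmetric part of $a$ can be much larger than its symmetric part.

**Proof Sketch.** The likelihood ratio between the two path laws is a martingale, so over $t$ steps it moves by about $\epsilon\sqrt t$. Combining this with mixing gives Lemma 1. Hölder's inequality with a logarithmic exponent then controls the symmetric part of $a'-a$. For the antisymmetric part, we use that every plane in $\mathcal V$ contains a mean-zero function, to which a Poincaré inequality applies.

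For the lower bounds, a corridor of length $M\asymp\sqrt\tau\log(1/\omega)$ leads to two rarely visited loops. A drift $\epsilon$ in the corridor changes their relative masses by $\epsilon M$. The features rotate in opposite directions on the two loops, which multiplies the effect by the loop length.

## 6 Conclusion

Under entrywise relative heterogeneity, the TD fixed point is far more stable than its linear system suggests. We determined its worst-case sensitivity in terms of $(\tau,\omega,H)$ and in terms of $(n,H)$, and showed that FedTD(0) attains the resulting floor.

Two questions remain open. We have not shown that the minimum of our two bounds is sharp when all four parameters are prescribed together. Also, Theorem 2(b) concerns the average of the local models, and we do not know whether the last global model has the same floor for every $K$.

## A Stationary distributions: Proof of Lemma 1

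Let $x=p\epsilon\sqrt\tau$ and $t=2p\tau$. Let $(X_k)$ be a stationary chain with kernel $P$, and define
$$(Lf)(s)=\mathbb E[f(X_0)\mid X_t=s]-\pi(f).$$
This operator has norm at most $2$ on $L^\infty(\pi)$. Since
$$\pi(s)(Lf)(s)=\sum_{s_0}\pi(s_0)f(s_0)\big(P^t(s_0,s)-\pi(s)\big),$$
(1) shows that its norm on $L^1(\pi)$ is at most $2\cdot4^{-p}$. The Riesz–Thorin theorem gives
$$\|L\|_{L^p(\pi)\to L^p(\pi)}\le(2\cdot4^{-p})^{1/p}\,2^{1-1/p}=\tfrac12.\tag{3}$$

Next, let $Z_k=\prod_{j<k}P'(X_j,X_{j+1})/P(X_j,X_{j+1})$. Conditionally on $X_0=s$, this is a martingale with $Z_0=1$ and $|Z_{k+1}-Z_k|\le\epsilon Z_k$. We use the following inequality (Rio, 2009): for $p\ge2$, every martingale $(Y_k)$ in $L^p$ satisfies
$$\|Y_{k+1}\|_p^2\le\|Y_k\|_p^2+(p-1)\|Y_{k+1}-Y_k\|_p^2 .$$
Applied to $Z$ under the conditional law, it gives $\|Z_k\|_p^2\le(1+p\epsilon^2)^k$. Applied to $Z-1$, it then gives, for every starting state,
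$$\|Z_t-1\|_p^2\le\sum_{k<t}p\epsilon^2(1+p\epsilon^2)^k\le e^{2x^2}-1\le4x^2.\tag{4}$$

Let $h=\pi'/\pi$. Stationarity of $\pi'$ under $P'$ means that $h(s)=\mathbb E[h(X_0)Z_t\mid X_t=s]$. Hence
$$h-1=L(h-1)+\mathbb E\big[h(X_0)(Z_t-1)\mid X_t=\cdot\,\big].$$
Conditional expectation contracts $L^p$, so (3) and (4) yield
$$\|h-1\|_p\le\tfrac12\|h-1\|_p+2x\,(1+\|h-1\|_p).$$
Since $2x\le1/4$, we obtain $\|h-1\|_p\le8x$. ∎

## B Perturbation bounds for TD(0) fixed points

### B.1 Auxiliary results

Let $Q(s,s')=\pi(s)P(s,s')$. In this appendix, $\mathbb E$ and $\|\cdot\|_p$ refer to $(s,s')\sim Q$, and a function of one state is evaluated at $s$. Put
$$\nabla f=f(s')-f(s),\qquad \tilde f=\tfrac12\big(f(s)+f(s')\big),\qquad J(f,g)=\mathbb E[\tilde f\,\nabla g].$$
Both marginals of $Q$ equal $\pi$, and $\tilde f\nabla g+\tilde g\nabla f=\nabla(fg)$. Thus $J$ is antisymmetric. Substituting $f(s)=\tilde f-\frac12\nabla f$ gives
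$$a(f,g)=\mathbb E\big[H^{-1}fg+\tfrac\gamma2\nabla f\nabla g\big]-\gamma J(f,g).\tag{5}$$
In particular, $\|f\|_a^2=H^{-1}\|f\|_2^2+\frac\gamma2\|\nabla f\|_2^2$.

**Lemma 2 (Norm comparisons).** *Every $f$ satisfies $\|f\|_2\le\sqrt H\|f\|_a$ and $\|\nabla f\|_2\le2\|f\|_a$. If $\pi(f)=0$, then $\|f\|_2\le8\min\{\tau,\sqrt H\}\|f\|_a$. If $f\in\mathcal V$, then $\|f\|_\infty^2\le\|f\|_2^2/\omega$.*

*Proof.* The first bound is immediate. Since $\|\nabla f\|_2\le2\|f\|_2$, we have $\|f\|_a^2\ge(\frac{1-\gamma}4+\frac\gamma2)\|\nabla f\|_2^2$, which gives the second.

If $\pi(f)=0$, then (3) with $p=2$ gives $\mathbb E[f(X_0)f(X_{4\tau})]\le\frac12\|f\|_2^2$. Therefore
$$\|f\|_2\le\|f(X_{4\tau})-f(X_0)\|_2\le4\tau\|\nabla f\|_2\le8\tau\|f\|_a .$$
Finally, $f=\Phi\theta$ satisfies $\|f\|_\infty^2\le\|\theta\|^2\le\|f\|_2^2/\omega$. ∎

**Lemma 3 (Hölder with a logarithmic exponent).** *Suppose $0\le Y\le\kappa y$, $\mathbb EY\le y$, and $p\ge\max\{1,\log\kappa\}$. Then $\mathbb E[|W|Y]\le e\|W\|_p\,y$ for every $W$.*

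*Proof.* Apply Hölder's inequality with $\|Y\|_{p/(p-1)}\le(\kappa y)^{1/p}y^{1-1/p}\le ey$. ∎

### B.2 Proof of Proposition 1

Let $Q'(s,s')=\pi'(s)P'(s,s')$, and let $u=Q'/Q-1$ on the common support. Applying (5) to both chains gives $a'-a=S-\gamma J_u$, where
$$S(f,g)=\mathbb E\big[u\big(H^{-1}fg+\tfrac\gamma2\nabla f\nabla g\big)\big],\qquad J_u(f,g)=\mathbb E[u\tilde f\,\nabla g].$$
The form $S$ is symmetric, so its norm with respect to $\|\cdot\|_a$ is determined by the values $S(f,f)$. The form $J_u$ is the difference of two antisymmetric forms, so it is antisymmetric.

**Parts 1 and 2 when $\Lambda=\Lambda_{\rm mix}$.** We have $|u|\le(1+\epsilon)|\pi'/\pi-1|+\epsilon$. Thus, whenever Lemma 1 applies,
$$\|u\|_p\le9p\epsilon\sqrt\tau.\tag{6}$$
Put $p_1=2+\lceil\log(H/\omega)\rceil$ and $p_2=\lceil\log(e/\omega)\rceil$. Both $p_1\sqrt\tau$ and $2p_2\sqrt\tau$ are at most $4\Lambda_{\rm mix}$. For small enough $c$, (6) therefore holds for $p\in\{2,p_1,2p_2\}$.

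For $f\in\mathcal V$, the variable $Y=H^{-1}f^2+\frac\gamma2(\nabla f)^2$ has mean $\|f\|_a^2$. By Lemma 2, $Y\le2\|f\|_\infty^2\le(2H/\omega)\|f\|_a^2$. Lemma 3 gives
$$|S(f,f)|\le e\|u\|_{p_1}\|f\|_a^2\le C\epsilon\Lambda_{\rm mix}\|f\|_a^2 .$$
The same argument with $Y=f^2$ proves part 2.

To bound $J_u$, first suppose that $f\in\mathcal V$ has $\pi(f)=0$. We have $\tilde f^2\le\|f\|_2^2/\omega$ and $\mathbb E\tilde f^2\le\|f\|_2^2$. Lemma 3 with $W=u^2$ gives $\|u\tilde f\|_2\le\sqrt e\,\|u\|_{2p_2}\|f\|_2$. By Cauchy–Schwarz, Lemma 2, and (6),
$$|J_u(f,g)|\le C\epsilon\sqrt\tau\,\min\{\tau,\sqrt H\}\log\frac e\omega\;\|f\|_a\|g\|_a.\tag{7}$$

Now let $f,g\in\mathcal V$ be arbitrary. If they are linearly dependent, then $J_u(f,g)=0$. Otherwise their span contains a nonzero mean-zero function, so it has an $\|\cdot\|_a$-orthonormal basis $(f_0,g_0)$ with $\pi(f_0)=0$. By antisymmetry, $J_u(f,g)$ equals $J_u(f_0,g_0)$ times the determinant of the coordinates of $f$ and $g$. This determinant is at most $\|f\|_a\|g\|_a$ in absolute value. So (7) holds on all of $\mathcal V$, and part 1 follows.

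**Parts 1 and 2 when $\Lambda=\Lambda_{\rm size}$.** By the Markov chain tree theorem, $\pi(s)$ is proportional to a sum of products of $n-1$ entries of $P$, one product for each spanning tree directed towards $s$. Hence $1+u$ lies between $(\frac{1-\epsilon}{1+\epsilon})^{n}$ and its reciprocal, as in O'Cinneide (1993). Thus $U=\|u\|_\infty\le Cn\epsilon$. This gives part 2, together with
$$|S(f,f)|\le U\|f\|_a^2,\qquad |J_u(f,g)|\le U\|f\|_2\|\nabla g\|_2\le2U\sqrt H\|f\|_a\|g\|_a .$$

It remains to obtain the last bound with $n$ in place of $\sqrt H$. Let $W$ be a nonnegative measure on pairs of states with equal marginals. Then $W$ is a nonnegative combination of directed cycles with at most $n$ edges each. On a cycle through a state $s_0$, we have $\sum\nabla g=0$, so
$$\Big|\sum\tilde f\,\nabla g\Big|=\Big|\sum(\tilde f-f(s_0))\nabla g\Big|\le\sum|\nabla f|\sum|\nabla g|\le n\Big(\sum(\nabla f)^2\sum(\nabla g)^2\Big)^{1/2}.$$
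Summing over cycles and using Cauchy–Schwarz, we get
$$\Big|\sum W\tilde f\,\nabla g\Big|\le n\|\nabla f\|_{L^2(W)}\|\nabla g\|_{L^2(W)}.$$
Apply this to $W=UQ$ and to $W=Q'-Q+UQ$, which satisfies $0\le W\le2UQ$. Subtracting gives
$$|J_u(f,g)|\le3Un\|\nabla f\|_2\|\nabla g\|_2\le12Un\|f\|_a\|g\|_a,$$
and part 1 follows.

**Part 3.** In both cases $\|u\|_2\le C\epsilon\Lambda$. Therefore
$$|b'(f)-b(f)|=\big|\mathbb E[ufR']+\mathbb E[f(R'-R)]\big|\le(C\epsilon\Lambda R_{\max}+\epsilon_1)\sqrt H\|f\|_a .$$
Also, $\|v\|_a^2=b(v)\le R_{\max}\sqrt H\|v\|_a$, so $\|v\|_a\le R_{\max}\sqrt H$. The claim follows from part 1 and the identity
$$b'(f)-a'(f,v)=(b'-b)(f)-(a'-a)(f,v).\qquad∎$$

### B.3 Proof of Theorem 1

Take agent $i$ as the reference process, so that $v=V_{\theta_i^*}$. Parts 1 and 3 of Proposition 1 hold for the system $(a',b')$ of any agent and of the virtual MDP. By averaging, they also hold for the system $(\hat A,\hat b)$.

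Let $v'$ solve any of these systems, and put $f=v'-v$. For small enough $c$,
$$\tfrac12\|f\|_a^2\le a'(f,f)=b'(f)-a'(f,v)\le CH^{-1/2}\Delta\|f\|_a .$$
Hence $\|f\|_2\le\sqrt H\|f\|_a\le C\Delta$. ∎

## C Convergence of FedTD(0): Proof of Theorem 2

### C.1 Markovian sampling

By (5), $z^\top\hat Az\ge\nu\|z\|^2$ for all $z$. Also $\|\hat A\|\le2$. With $\hat D=\frac1N\sum_iD^{(i)}$, we have
$$H^{-1}\|V_{\hat\theta}\|_{\hat D}^2\le\hat\theta^\top\hat b\le R_{\max}\|V_{\hat\theta}\|_{\hat D},$$
which gives the bound on $\|\hat\theta\|$ stated in Section 4. Let $e_t=\bar\theta_t-\hat\theta$ and $d_t^2=\mathbb E\|e_t\|^2$. Then $d_t\le2B\le G$.

**Drift.** Every sampled direction is $2$-Lipschitz in $\theta$ and has norm at most $R_{\max}+2\|\theta\|$. This last quantity grows by a factor of at most $1+2\alpha/K$ per local step, so it stays below $e^2G$. Consequently, all local models of round $t$, and also $\bar\theta_{t+1}$, lie within $C\alpha G$ of $\bar\theta_t$.

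**Noise.** Let $\mathcal F_t$ be generated by the trajectories up to and including the initial states of round $t$. For $t\ge\ell$, define
$$\eta_t=\frac1{NK}\sum_{j,k}\Big(g^{(j)}_{t,k}(\bar\theta_{t-\ell})-\mathbb E\big[g^{(j)}_{t,k}(\bar\theta_{t-\ell})\mid\mathcal F_{t-\ell}\big]\Big).$$
Given $\mathcal F_{t-\ell}$, the summands are centered, and those of different agents are independent. By (1), two summands $k<k'$ of one agent have expected inner product at most $CG^22^{-\lfloor(k'-k-1)/\tau\rfloor}$. Hence $\mathbb E\|\eta_t\|^2\le\zeta^2:=C\tau G^2/(NK)$.

Again by (1), each conditional mean above is within $2G/T\le\alpha G$ of $\bar b_j-\bar A_j\bar\theta_{t-\ell}$. Together with the drift bounds, this shows that $\bar\theta_{t+1}$ is the projection of $\bar\theta_t+\alpha U_t$, where
$$U_t=-\hat Ae_t+\eta_t+r_t,\qquad\|r_t\|\le\rho:=C\alpha\ell G .$$

**Per-round progress.** Let $t\ge2\ell$. For $t-\ell\le t'\le t$, we have $d_{t'}\le d_t+C\rho$, and so
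$$(\mathbb E\|U_{t'}\|^2)^{1/2}\le z_t:=2d_t+\zeta+C\rho .$$
Thus $(\mathbb E\|e_t-e_{t-\ell}\|^2)^{1/2}\le\alpha\ell z_t$, and
$$\mathbb E\langle e_t,\eta_t\rangle=\mathbb E\langle e_t-e_{t-\ell},\eta_t\rangle\le\alpha\ell z_t^2 .$$
Since the projection is nonexpansive,
$$d_{t+1}^2\le(1-2\alpha\nu)d_t^2+2\alpha\rho d_t+3\alpha^2\ell z_t^2 .$$
Using $\alpha\ell d_t\le\rho$, $\alpha\ell\le1$, and Young's inequality, we obtain
$$d_{t+1}^2\le(1-\alpha\nu)d_t^2+C\alpha\rho^2/\nu+C\alpha^2\ell\zeta^2 .$$
The condition $\alpha\ell\le1$ implies $T\ge4\ell$. Iterating from $t=2\ell$ gives
$$d_T^2\le G^2/T^2+C\rho^2/\nu^2+C\alpha\ell\zeta^2/\nu .$$
Part (a) follows from $\|\Phi e_T\|_{D^{(i)}}\le\|e_T\|$ and Theorem 1. ∎

### C.2 The mean-path algorithm

Let $a_j$ be the form of agent $j$, and let $q_j=\bar b_j-\bar A_j\theta_i^*$. By Proposition 1, for small enough $c$ and all $z$,
$$\|\Phi z\|_{a_i}^2\le2\|\Phi z\|_{a_j}^2,\qquad |z^\top q_j|\le\varrho\|\Phi z\|_{a_j},\qquad\text{where }\varrho=CH^{-1/2}\Delta .$$
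Since $\|\Phi z\|_{a_j}^2\le2\|z\|^2$, we have $\|q_j\|^2\le2\varrho^2$.

Write $y=\theta^{(j)}_{t,k}-\theta_i^*$ and $f=\Phi y$. Under agent $j$'s stationary law,
$$\|\bar A_jy\|^2\le\mathbb E\big(f(s)-\gamma f(s')\big)^2=(1-\gamma)^2\|f\|_2^2+\gamma\|\nabla f\|_2^2\le2\|f\|_{a_j}^2 .$$
A local step replaces $y$ by $y+\frac18(q_j-\bar A_jy)$. It therefore increases $\|y\|^2$ by at most
$$\tfrac14\varrho\|f\|_{a_j}-\tfrac14\|f\|_{a_j}^2+\tfrac1{16}\big(\varrho^2+\|f\|_{a_j}^2\big)\le\tfrac3{16}\varrho^2-\tfrac1{16}\|f\|_{a_j}^2 .$$
By convexity, averaging at the server does not increase the mean of $\|y\|^2$ over the agents. Telescoping shows that the average of $\|f\|_{a_j}^2$ over $(j,t,k)$ is at most $16\|\bar\theta_0-\theta_i^*\|^2/(KT)+3\varrho^2$. Part (b) follows from $\|f\|_{D^{(i)}}^2\le2H\|f\|_{a_j}^2$ and Jensen's inequality. ∎

## D Heterogeneity bias: Proofs of the lower bounds

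### D.1 A corridor with two loops

Fix integers $M\ge1$ and $3\le m\le\sigma$, and reals $\xi\in[0,1)$ and $|\delta|\le1/M$. Put $\lambda=\sigma^{-1/2}$. The states are a home state $o$, a corridor $\{-M,\dots,M\}$, and two loops $\{(\pm,k):0\le k<m\}$. There are $2M+2m+2$ states in total. The transitions are as follows.

- From $o$, move to $0$ with probability $1/\sigma$, and otherwise stay.
- From $x$ with $|x|<M$, move to $x\pm1$ with probability $e^{\pm\delta}/(2\cosh\delta\cosh\lambda)$, and to $o$ with probability $1-1/\cosh\lambda$.
- From $M$, move to $(+,0)$. From $-M$, move to $(+,0)$ with probability $\xi$, and otherwise to $(-,0)$.
- From $(\pm,k)$ with $k<m-1$, move to $(\pm,k+1)$. From $(\pm,m-1)$, move to $o$ with probability $m/\sigma$, and otherwise to $(\pm,0)$.

This chain is irreducible and aperiodic. The two agents use $\delta=\delta_0$ and $\delta=-\delta_0$, where $0<\delta_0\le\min\{\epsilon/4,1/M\}$. Assumption 1 holds because $e^{2\delta_0}-1\le\epsilon$.

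**Mixing.** We have $1-1/\cosh\lambda\ge1/(2\sigma+1)$, so a visit to the corridor lasts at most $3\sigma$ steps on average. A visit to a loop lasts $\sigma$ steps on average from $(\pm,0)$, and no longer from other loop states. Thus $o$ is reached from any state in expected time at most $4\sigma$. By Markov's inequality,
$$P^{8\sigma}(s,o)\ge\tfrac12(1-1/\sigma)^{8\sigma}\ge\tfrac12\,4^{-8}\qquad\text{for all }s.$$
This Doeblin condition bounds the mixing time by $C_0\sigma$, where $C_0$ is an absolute constant.

**Masses of the loops.** Define $\lambda'>0$ by $\cosh\lambda'=\cosh\lambda\cosh\delta$, so that $\lambda\le\lambda'\le\lambda+|\delta|$. The probability of reaching $M$ from $x$ before $o$ or $-M$ is
$$e^{\delta(M-x)}\,\frac{\sinh(\lambda'(M+x))}{\sinh(2\lambda'M)},$$
because this expression satisfies the one-step recursion and the boundary conditions. So an excursion from $0$ exits at $\pm M$ with probability
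$$q_\pm=\frac{e^{\pm\delta M}}{2\cosh(\lambda'M)}.$$
Their sum $q=\cosh(\delta M)/\cosh(\lambda'M)$ lies in $[e^{-\lambda M},4e^{-\lambda M}]$.

Let $t_c\le3\sigma$ be the mean corridor time of an excursion. By the renewal-reward theorem, $\pi(o)=\sigma/(\sigma+t_c+q\sigma)\ge1/5$, and the two loops have total mass $w=\pi(o)q$. Reflecting the corridor shows that $t_c$ and $q$ are even in $\delta$. Hence $w$ is the same for both agents, and
$$\tfrac15e^{-M/\sqrt\sigma}\le w\le4e^{-M/\sqrt\sigma}.\tag{8}$$
The negative loop receives the fraction $(1-\xi)q_-/q$ of this mass. The individual masses are therefore
$$w_\pm=\tfrac w2(1\pm y),\qquad y=\xi+(1-\xi)\tanh(\delta M).\tag{9}$$
Only complete laps occur, so $\pi$ is uniform on each loop.

For $\xi=0$ and $\delta_0=\epsilon/4\le1/M$, the relative change in $w_+$ between the agents is $\asymp\epsilon M$. With (8), this shows that the bound for sets following Lemma 1 has the right order.

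### D.2 Two choices of features

In both examples the reward is the constant $R_{\max}$. The features take one common value at $o$, on the corridor, and at $(\pm,0)$. Hence they change only on transitions out of loop states. After $(\pm,k)$, the next feature vector is always that of $(\pm,k+1\bmod m)$.

Both covariance matrices will be diagonal, with first entry at least $\beta^2$ for a parameter $\beta$. Consequently,
$$\inf_\theta\max_i\|V_\theta-V_{\theta_i^*}\|_{D^{(i)}}\ge\tfrac\beta2\,\big|(\theta_1^*)_1-(\theta_2^*)_1\big|.\tag{10}$$

**Example I (rotating features).** Suppose $m\le\sqrt H$. Set
$$\xi=\frac1m,\quad\delta_0=\min\Big\{\frac\epsilon4,\frac1{mM}\Big\},\quad\vartheta=\frac{2\pi}m,\quad r=\frac m{\sqrt H},\quad\beta=\frac{\sqrt w}2 .$$
Let $\phi=(\beta,0)$ off the loops, and let
$$\phi(\pm,k)=\Big(\beta+\frac r4(1-\cos k\vartheta),\ \pm\frac14\sin k\vartheta\Big).$$
Then $\|\phi\|\le\beta+\frac12\le1$. Averaging over $k$ shows that both agents have covariance $\operatorname{diag}(\Sigma_1,w/32)$, where $w/4\le\Sigma_1\le5w/4$. By (8), its smallest eigenvalue is at least $e^{-M/\sqrt\sigma}/160$.

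The same averaging gives
$$\bar A_i=\begin{pmatrix}a_1&a_0y_i\\-a_0y_i&a_2\end{pmatrix},\qquad\bar b_i=\begin{pmatrix}b_1\\0\end{pmatrix}.$$
Here $y_i$ is given by (9), and the remaining entries do not depend on the agent:
$$a_1=\frac{\Sigma_1}H+\frac{\gamma r^2w(1-\cos\vartheta)}{32}\asymp\frac wH,\qquad a_2=\frac w{32H}+\frac{\gamma w(1-\cos\vartheta)}{32}\asymp\frac w{m^2},$$
$$a_0=\frac{\gamma rw\sin\vartheta}{32}\asymp\frac w{\sqrt H},\qquad b_1=R_{\max}\Big(\beta+\frac{rw}4\Big)\asymp R_{\max}\sqrt w .$$
With $\chi=a_0/\sqrt{a_1a_2}\asymp m$, solving the system gives
$$(\theta_i^*)_1=\frac{b_1}{a_1}\cdot\frac1{1+\chi^2y_i^2}.$$
We have $y_{1,2}=\xi\pm z$, where $z=(1-\xi)\tanh(\delta_0M)\asymp\delta_0M$ and $z\le1/m$. Thus $|\chi y_i|\le C$, and
$$\beta\big|(\theta_1^*)_1-(\theta_2^*)_1\big|=\frac{\beta b_1}{a_1}\cdot\frac{4\chi^2\xi z}{(1+\chi^2y_1^2)(1+\chi^2y_2^2)}\asymp HR_{\max}\min\{1,\epsilon mM\}.\tag{11}$$

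**Example II (one feature).** Suppose $He^{-M/\sqrt\sigma}\le1$. Set $m=3$, $\xi=0$, $\delta_0=\min\{\epsilon/4,1/M\}$, and $\beta=\sqrt{wH}/4$. By (8), $\beta\le1/2$. Let $\phi=\beta+\frac12$ at $(+,1)$, and $\phi=\beta$ elsewhere. The covariance is at least $\beta^2\ge He^{-M/\sqrt\sigma}/80$. By (5),
$$\bar A_i=\frac{\beta^2}H+w_+^{(i)}\Big(\frac\beta{3H}+\frac1{12}\Big)\le w,\qquad\bar b_i=R_{\max}\Big(\beta+\frac{w_+^{(i)}}6\Big).$$
By (9), $w_+^{(1)}-w_+^{(2)}=w\tanh(\delta_0M)$. Therefore
$$\beta|\theta_1^*-\theta_2^*|=\frac{\beta R_{\max}\,w\tanh(\delta_0M)}{\bar A_1\bar A_2}\Big(\frac\beta{12}+\frac{\beta^2}{6H}\Big)\ge\frac{HR_{\max}\tanh(\delta_0M)}{192}\ge cHR_{\max}\min\{1,\epsilon M\}.\tag{12}$$

### D.3 Proof of Theorem 3

(a) Let $\sigma=\lfloor\tau/C_0\rfloor$, and take $\tau_0$ large enough that $\sigma\ge3$. Both agents then mix within $\tau$ steps.

In Example I, choose
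$$m=\min\{\sigma,\lfloor\sqrt H\rfloor\},\qquad M=\Big\lfloor\sqrt\sigma\log\frac1{160\omega}\Big\rfloor .$$
The smallest covariance eigenvalue is at least $\omega$, and $mM\asymp\sqrt\tau\min\{\tau,\sqrt H\}\log(e/\omega)$.

In Example II, choose $M=\lfloor\sqrt\sigma\log(H/(80\omega))\rfloor$. Then
$$80\omega\le He^{-M/\sqrt\sigma}\le80e\,\omega\le1 .$$
So the example is admissible, its covariance is at least $\omega$, and $M\ge\sqrt\sigma\log H$.

Use Example I if the first summand of $\Lambda_{\rm mix}$ is the larger one, and Example II otherwise. The claim follows from (10), (11), and (12).

(b) Use Example I with $M=\lfloor(n-2)/4\rfloor$, $m=\min\{M,\lfloor\sqrt H\rfloor\}$, and $\sigma=M^2$. There are at most $4M+2\le n$ states, and $mM\asymp\Lambda_{\rm size}$. The claim follows from (10) and (11). ∎

### D.4 Proof of Proposition 2

Let both rows of the kernel equal $(1-x,x)$, so that $\tau=1$. Let the feature values be $(\sqrt\omega,1)$ and the rewards be $(R_{\max},0)$. The covariance $\Sigma$ lies in $[\omega,\omega+x]$. By (5),
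$$\bar A=\frac\Sigma H+\gamma x(1-x)(1-\sqrt\omega)^2\in\Big[\frac{x(1-x)}8,\ \frac\omega H+x\Big].$$
The fixed point $\theta$ satisfies $\sqrt\omega\,\theta=\omega(1-x)R_{\max}/\bar A$. This is at least $HR_{\max}/2$ for $x=\omega/(2H)$, and at most $HR_{\max}/4$ for $x=32\omega/H$. Assign these two values of $x$ to the agents. The claim follows because both covariances are at least $\omega$. ∎
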